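# Optimistic Policy Iteration with Generalized Bellman Mappings: Exact Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimistic policy iteration in which each greedy policy is evaluated by a rollout whose random length depends on the states visited. The weighted Bellman mappings of Yu and Bertsekas are a special case. Under a summability assumption, we determine exactly which stopping rules give convergence for all finite discounted Markov decision processes and all initial vectors. The rule must be *nested*, and it must obey a conservation law: along every path, the reciprocals of the local mean lookaheads must have expected sum one over the rollout. Every other rule has an attracting cycle of suboptimal policies on a deterministic problem. For every nested rule we also find the exact discount factor at which convergence is lost.

For weighted Bellman mappings, the conditions say that the lookahead distributions interlace and have equal means. These mappings therefore cannot look further ahead at some states than at others and retain a general convergence guarantee. Other stopping rules can. We identify the unique TD(λ)-type rule that does so, and obtain its exact worst-case performance under approximation errors.

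## 1 Overview

Optimistic policy iteration solves a Markov decision process (MDP) by alternating between the choice of a greedy policy and a partial evaluation of it. The evaluation follows the policy for some number of steps and then charges the current cost estimate. If this number has the same distribution at all states, the method converges from every initial vector [Rot79, CR13, BI96, TS10]. With discount factor $\beta$ and evaluation errors of size $\epsilon$, its policies are asymptotically within $2\beta\epsilon/(1-\beta)^2$ of optimal [TS10].

Yu and Bertsekas [YB12] proposed letting the lookahead vary with the state, so that long rollouts are spent only where they are useful. In their Section 5.2 they noted that the preceding theory does not cover the resulting policy iteration algorithm, and they left its general behavior open. They also pointed to a larger class of mappings, later studied for policy evaluation in [YMS18], in which the rollout ends at a randomized stopping time. In this paper we determine which of these mappings can be relied on for optimization.

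As for earlier work, mappings defined by stopping times go back to Wessels and van Nunen [Wes77, Nun76]; see also [Sut95] and [BT96, Section 5.3]. In the algorithms of [Wes77, Nun76] the policy optimizes the stopped mapping itself, whereas here it is one-step greedy. The counterexamples to optimistic methods in [WB93, BT96, Che26] update states asynchronously or at unequal rates. Here every state is fully updated at every iteration.

The closest positive result is that of Munos et al. [MSHB16], who prove convergence for products of state-action-dependent trace coefficients under a sign condition on the initial Bellman residual. Daley et al. [DWAM23] state that this condition can be removed, even for history-dependent traces. Example 4.3 below shows that it cannot.

Our sufficiency proofs propagate one-sided bounds on Bellman residuals, a technique taken from [Tsi02, TS10, Sch13, MSHB16]. The main new step is a converse: whenever this bound allows growth, the growth can be turned into an actual cycle. The contributions are as follows.

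- We give an explicit necessary and sufficient condition for convergence at all discount factors (Prop. 2.1).
- We find the exact critical discount factor of every nested rule (Prop. 2.2). Both results also hold for Q-factors (Prop. 4.2).
- We show that any assignment of mean lookaheads to states is realized by a convergent rule. Among TD(λ)-type rules, this requires reading λ at the state being left, rather than at the state being entered or the starting state (Section 4.2).
- We prove a sharp performance bound for that rule. It reduces to the bound of [TS10] for constant λ and is never more than twice as large (Prop. 5.2).

Section 2 states the main results and Section 3 proves them. Section 4 treats particular rules, and Section 5 allows approximation errors.

## 2 Main Ideas

All MDPs have finitely many states and actions, expected one-stage costs $g(i,u)$, and a discount factor $\beta\in(0,1)$. For a deterministic stationary policy $\mu$, let $T_\mu J=g_\mu+\beta P_\mu J$, with fixed point $J^\mu$. Let $TJ=\min_\mu T_\mu J$, with fixed point $J^*$. We write $\|\cdot\|$ for the sup-norm, $e$ for the vector of ones, and $x^\pm=\max\{\pm x,0\}$.

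### 2.1 Stopping Rules and Generalized Bellman Mappings

To speak of one method across all MDPs, we let each state $i$ carry a label $\ell(i)$ from a finite set $L$. The labels tell the method how to treat the states; a label may be a value of λ, for instance. They are assigned arbitrarily and stay fixed during the iterations.

**Definition 2.1.** A *rule* is a function $h$ from nonempty finite words over $L$ to $[0,1]$ such that $h(a)=1$ for $a\in L$ and $h(a_0\dots a_{m+1})\le h(a_0\dots a_m)$.

For a sequence $\omega=\omega_0\omega_1\dots$ of labels, write $h_m(\omega)=h(\omega_0\dots\omega_m)$ and $\sigma\omega=\omega_1\omega_2\dots$. Given a trajectory $i_0,i_1,\dots$ with label sequence $\omega$, let $\tau\in\{1,2,\dots,\infty\}$ exceed $m$ with probability $h_m(\omega)$. The generalized Bellman mapping is

$$(T^{(h)}_\mu J)(i)=\mathbb E_i^\mu\Big[\sum_{t<\tau}\beta^t g_\mu(i_t)+\beta^\tau J(i_\tau)\Big],$$

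with no terminal cost if $\tau=\infty$. It is a contraction of modulus $\beta$. The probability of $\tau>m$ depends only on $i_0,\dots,i_m$, so telescoping gives

$$(T^{(h)}_\mu J)(i)=J(i)+\mathbb E_i^\mu\Big[\sum_{m\ge0}\beta^m h_m(\omega)\,(T_\mu J-J)(i_m)\Big].\tag{2.1}$$

In particular its fixed point is $J^\mu$, and $T^{(h)}_\mu J^*\ge J^*$. The algorithm we study is

$$T_{\mu_k}J_k=TJ_k,\qquad J_{k+1}=T^{(h)}_{\mu_k}J_k.\tag{2.2}$$

For $h(a_0\dots a_m)=\sum_{t>m}c_{a_0t}$, this is the algorithm (5.8) of [YB12] with weights $\mathbf c$.

We call $h$ *convergent at* $\beta$ if $J_k\to J^*$ for every labeled MDP with discount factor $\beta$, every $J_0$, and every choice of greedy policies. We say that $h$ *cycles at* $\beta$ if, on some deterministic MDP with at most two actions per state, (2.2) has a locally attracting orbit of period two whose greedy policies are unique and both suboptimal. Cycling thus occurs for an open set of initial vectors, however ties are broken.

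Define

$$\kappa_m(\omega)=h_{m-1}(\sigma\omega)-h_m(\omega)\quad(m\ge1),\qquad H_a=\sum_{m\ge0}h_m(aaa\dots).$$

The number $H_a\ge1$ is the mean lookahead in a region where all states have label $a$. Let $\bar H=\max_aH_a$.

**Definition 2.2.** A rule is *summable* if $\sum_m\max_\omega h_m(\omega)<\infty$. It is *nested* if $\kappa_m(\omega)\ge0$ for all $m$ and $\omega$. A summable rule is *balanced* if

$$\sum_{m\ge0}\frac{h_m(\omega)}{H_{\omega_m}}=1\qquad\text{for every }\omega.\tag{2.3}$$

Nestedness says that a rollout begun one step later on the same trajectory is at least as likely to be still running. For balance, charge $1/H_a$ for each step taken from a state with label $a$. Then every rollout must have expected total charge one, whatever path it follows.

### 2.2 Convergence Properties

Our first main result is a dichotomy.

**Proposition 2.1.** *Let $h$ be summable.*

*(a) If $h$ is nested and balanced, it is convergent at every $\beta$, and*

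$$\|J_k-J^*\|\le\beta^k\big(\|J_0-J^*\|+k(\bar H-1)\|TJ_0-J_0\|\big).$$

*(b) Otherwise, $h$ cycles at every $\beta$ sufficiently close to $1$.*

To locate the transition, define a mapping $M_\beta$ on $\Re_+^L$ by

$$(M_\beta v)(a)=\max_{\omega:\,\omega_0=a}\ \sum_{m\ge1}\beta^m\kappa_m^+(\omega)\,v(\omega_m).$$

It is continuous, monotone and positively homogeneous. Let

$$\rho(\beta)=\max\{r\ge0\mid M_\beta v\ge rv\text{ for some }v\ge0,\ v\ne0\}.$$

The following facts are standard in nonlinear Perron–Frobenius theory [LN12]. Appendix A gives a short proof.

**Lemma 2.1.**

*(a) $M_\beta v=\rho(\beta)v$ for some $v\ge0$, $v\neq0$.*

*(b) $\rho(\beta)=\inf\{r\mid M_\beta w\le rw\text{ for some }w>0\}$.*

*(c) $\rho(\beta)\le\beta/(1-\beta)$, and $\rho(\beta)/\beta$ is nondecreasing.*

Let $\beta^*=\sup\{\beta\in(0,1)\mid\rho(\beta)<1\}$. By (c), $\beta^*\ge1/2$, with $\rho(\beta)<1$ below $\beta^*$ and $\rho(\beta)>1$ above it. Our second main result needs no summability.

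**Proposition 2.2.** *Every rule cycles at every $\beta\in(\beta^*,1)$. Every nested rule is convergent at every $\beta<\beta^*$.*

## 3 Convergence Analysis

### 3.1 Propagation of Bellman Residuals

For later use, we allow errors in the iteration:

$$T_{\mu_k}J_k=TJ_k,\qquad J_{k+1}=T^{(h)}_{\mu_k}J_k+\eta_k,\qquad\|\eta_k\|\le\epsilon.\tag{3.1}$$

Let $b_k=TJ_k-J_k$ and $d_k=T^{(h)}_{\mu_k}J_k-J_k$. Since $T_{\mu_k}$ is affine,

$$b_{k+1}\le T_{\mu_k}J_{k+1}-J_{k+1}=(b_k+\beta P_{\mu_k}d_k-d_k)+(\beta P_{\mu_k}-I)\eta_k.\tag{3.2}$$

By (2.1) and the Markov property,

$$(\beta P_{\mu_k}d_k)(i)=\mathbb E_i^{\mu_k}\Big[\sum_{m\ge1}\beta^mh_{m-1}(\sigma\omega)\,b_k(i_m)\Big].$$

Subtracting $d_k(i)$ and using $h_0=1$ gives

$$(b_k+\beta P_{\mu_k}d_k-d_k)(i)=\mathbb E_i^{\mu_k}\Big[\sum_{m\ge1}\beta^m\kappa_m(\omega)\,b_k(i_m)\Big].\tag{3.3}$$

**Proposition 3.1.** *Suppose $w\ge e$ and $M_\beta w\le rw$ with $r<1$. Let*

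$$\nu=\max_\omega\sum_{m\ge1}\beta^m\kappa_m^-(\omega),\qquad C=\max_\omega\sum_{m\ge1}\beta^mh_m(\omega)w(\omega_m).$$

*Then $B_k=\max_i b_k^+(i)/w(\ell(i))$ and $E_k=\|J_k-J^*\|$ satisfy*

$$B_{k+1}\le rB_k+(1+\beta)(\nu E_k+\epsilon),\qquad E_{k+1}\le CB_k+\beta E_k+\epsilon.\tag{3.4}$$

*Consequently, $h$ is convergent at $\beta$ if $(1+\beta)\nu C<(1-r)(1-\beta)$.*

*Proof.* We have $\kappa_mb_k\le\kappa_m^+b_k^++\kappa_m^-b_k^-$ and $\|b_k\|\le(1+\beta)E_k$. With (3.2), (3.3) and $w\ge e$, this gives the first inequality in (3.4).

Separating the term $m=0$ in (2.1) gives

$$J_{k+1}\le TJ_k+(CB_k+\epsilon)e\le J^*+(\beta E_k+CB_k+\epsilon)e.$$

In the other direction,

$$J_{k+1}\ge T^{(h)}_{\mu_k}J^*-(\beta E_k+\epsilon)e\ge J^*-(\beta E_k+\epsilon)e.$$

This proves the second inequality. Under the stated condition, the nonnegative $2\times2$ coefficient matrix in (3.4) has spectral radius less than one. Hence $E_k\to0$ when $\epsilon=0$. □

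For a nested rule $\nu=0$. If $\beta<\beta^*$, Lemma 2.1(b) supplies $w$ and $r$ after rescaling. This proves the second assertion of Prop. 2.2.

### 3.2 Construction of Cycles

We now prove the first assertion. The MDP will consist of two identical halves. At each iteration one half carries the residuals, and by (3.3) it passes them to the other half.

Suppose $\rho(\beta)>1$. Take $v$ from Lemma 2.1(a) and let $L_+=\{a\mid v(a)>0\}$. For each $a\in L$, choose a sequence $\omega^a$ starting with $a$ and an integer $N_a\ge1$ as follows.

- If $a\in L_+$, then $(M_\beta v)(a)>v(a)$, so we can arrange that
$$\sum_{m=1}^{N_a}\beta^m\kappa_m^+(\omega^a)\,v(\omega^a_m)>v(a).\tag{3.5}$$
- If $a\notin L_+$, let $N_a=1$ and $\omega_1^a\in L_+$. Since $(M_\beta v)(a)=0$ and $\kappa_1=1-h_1\ge0$, we have $\kappa_1(\omega^a)=0$ and $h_1(\omega^a)=1$.

Let $X=\{(a,m)\mid a\in L,\ 1\le m\le N_a\}$. Give the node $x=(a,m)$ the label $\ell(x)=\omega^a_m$. Its successor $x'$ is $(a,m+1)$ if $m<N_a$, and a terminal node $\partial$ otherwise. For $z\in\Re^X$ define $F(\partial)=0$ and

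$$F(a,m)=\sum_{t=m}^{N_a}\beta^{t-m}h(\omega^a_m\dots\omega^a_t)\,z(a,t),\qquad G(a)=\sum_{t=1}^{N_a}\beta^th_t(\omega^a)\,z(a,t),$$

$$R(a)=\beta F(a,1)-G(a)=\sum_{t=1}^{N_a}\beta^t\kappa_t(\omega^a)\,z(a,t).$$

**Lemma 3.1.** *There is a vector $z$ such that for every $x\in X$,*

$$\text{(i)}\ \ z(x)<R(\ell(x)),\qquad\qquad\text{(ii)}\ \ z(x)+\beta F(x')>-G(\ell(x)).$$

*Proof.* Start with $z(a,m)=v(\omega^a_m)$ if $\kappa_m(\omega^a)\ge0$, and $z(a,m)=0$ otherwise. Then $0\le z(x)\le v(\ell(x))$ and $F,G\ge0$. At nodes with labels in $L_+$, (i) holds by (3.5). At nodes with a label $a\notin L_+$, (ii) holds because $G(a)=\beta v(\omega_1^a)>0$.

Strict inequalities survive sufficiently small changes of $z$. First add a small positive number to $z$ at all nodes with labels in $L_+$. Now (ii) holds at these nodes too, since $z(x)>0$ and $F,G\ge0$.

At the remaining nodes $z(x)=0$, while $R(\ell(x))=0$ whatever $z$ is. Subtracting a sufficiently small positive number from $z$ at these nodes gives (i) there. □

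Fix such a $z$. The MDP has a cost-free absorbing state $\partial$, with any label, and states $(x,s)\in X\times\{0,1\}$, with label $\ell(x)$. We identify $(\partial,s)$ with $\partial$. At $(x,s)$, with $a=\ell(x)$, there are two actions:

- *advance* costs $z(x)$ and leads to $(x',s)$;
- *cross* costs $-G(a)$ and leads to $((a,1),1-s)$.

For $s\in\{0,1\}$ define a cost vector $V_s$ by

$$V_s(x,s)=0,\qquad V_s(x,1-s)=F(x),\qquad V_s(\partial)=0.$$

The one-step values of the two actions under $V_s$ are:

| State | advance | cross |
|---|---|---|
| $(x,s)$ | $z(x)$ | $R(a)$ |
| $(x,1-s)$ | $z(x)+\beta F(x')$ | $-G(a)$ |

By Lemma 3.1, the unique greedy policy $\pi_s$ advances in half $s$ and crosses in half $1-s$. The residual $T_{\pi_s}V_s-V_s$ equals $z(x)$ at $(x,s)$ and $0$ at $\partial$.

Now apply (2.1). From $(x,s)$ the trajectory advances to $\partial$, so the new value is $F(x)$. At $(x,1-s)$, the old value and the term $m=0$ add up to $-G(a)$. The trajectory then visits the nodes $(a,1),\dots,(a,N_a)$ in half $s$, so the remaining terms add up to $G(a)$. The new value is therefore $0$. We have shown that

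$$T^{(h)}_{\pi_s}V_s=V_{1-s},\qquad s=0,1.$$

The vectors $V_0,V_1$ are distinct because their unique greedy policies differ. The policy $\pi_s$ remains uniquely greedy near $V_s$, and $T^{(h)}_{\pi_s}$ is a contraction, so the orbit is locally attracting.

If one of $\pi_0,\pi_1$ were optimal, the other would be too, by symmetry. Then $J^*$ would be the unique fixed point of each composition of the two contractions, forcing $V_0=V_1=J^*$. So both policies are suboptimal, and Prop. 2.2 is proved. □

### 3.3 Proof of Proposition 2.1

For $v\in\Re_+^L$ let $\Phi_v(\omega)=\sum_{m\ge0}h_m(\omega)v(\omega_m)$. By summability, $\Phi_v$ is finite and continuous in the product topology. By the definition of $\kappa_m$,

$$\Phi_v(\sigma\omega)-\Phi_v(\omega)=\sum_{m\ge1}\kappa_m(\omega)v(\omega_m)-v(\omega_0).\tag{3.6}$$

(a) Let $w(a)=\bar H/H_a\ge1$. Balance means $\Phi_w\equiv\bar H$. Since $\kappa_m\ge0$, (3.6) gives $M_\beta w\le\beta w$. Thus (3.4) holds with

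$$r=\beta,\qquad\nu=0,\qquad C\le\beta(\bar H-1).\tag{3.7}$$

For $\epsilon=0$, induction gives $B_k\le\beta^kB_0$ and $E_k\le\beta^k(E_0+k(\bar H-1)B_0)$. Finally, $B_0\le\|TJ_0-J_0\|$.

(b) By Prop. 2.2, it suffices to show that $\beta^*=1$ forces $h$ to be nested and balanced. If $\beta^*=1$, Lemma 2.1(a) gives for each $\beta$ a vector $v_\beta\ge0$ with $\|v_\beta\|=1$ and $M_\beta v_\beta\le v_\beta$. Let $v$ be a limit point as $\beta\uparrow1$. By Fatou's lemma,

$$\sum_{m\ge1}\kappa_m^+(\omega)v(\omega_m)\le v(\omega_0)\qquad\text{for every }\omega.$$

Substituting in (3.6),

$$\Phi_v(\sigma\omega)-\Phi_v(\omega)\le-\sum_{m\ge1}\kappa_m^-(\omega)v(\omega_m)\le0.\tag{3.8}$$

So $\Phi_v$ does not increase under the shift. For any two sequences $\omega,\tilde\omega$, it follows that

$$\Phi_v(\tilde\omega)\le\Phi_v(\omega_0\dots\omega_n\tilde\omega)\longrightarrow\Phi_v(\omega)\qquad(n\to\infty).$$

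Hence $\Phi_v$ is a constant $\phi$. Evaluating it at $aaa\dots$ gives $\phi=H_av(a)$ for every $a$. Since $v\ne0$, we get $\phi>0$ and $v(a)=\phi/H_a>0$. Dividing $\Phi_v\equiv\phi$ by $\phi$ gives (2.3).

The left side of (3.8) is now zero and $v>0$. So $\kappa_m^-\equiv0$, and $h$ is nested. □

## 4 Some Example Rules

### 4.1 Weighted Bellman Mappings

Let $\tau_a$ have distribution $\{c_{at}\}_{t\ge1}$, so that $h(a_0\dots a_m)=\mathbb P(\tau_{a_0}>m)$.

**Corollary 4.1.** *Suppose the $\tau_a$ have finite means. The rule is convergent at every $\beta$ if and only if, for all labels $a,b$,*

$$\mathbb E[\tau_a]=\mathbb E[\tau_b]\qquad\text{and}\qquad\mathbb P(\tau_a>m)\le\mathbb P(\tau_b\ge m)\quad\forall\,m\ge1.\tag{4.1}$$

*Proof.* The rule is summable, $H_a=\mathbb E[\tau_a]$, and the second condition is nestedness. Equal means clearly give balance. Conversely, (2.3) for $\omega=abbb\dots$ reads

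$$(H_a-1)(1/H_b-1/H_a)=0.$$

If some $H_a>1$, all the means equal $H_a$. Otherwise they all equal $1$. □

For instance, one may use $T_\mu^2$ at some states and $(T_\mu+T_\mu^3)/2$ at the others. The weights may also change between iterations, provided that (4.1) holds at each one. Indeed, (3.4) then holds with $w=e$, $r=\beta$, $\nu=0$ and $C\le\beta/(1-\beta)$.

**Example 4.1.** Use $T_\mu^n$ at some states and $T_\mu^{n+1}$ at the others, with labels $n$ and $n+1$. Then $\kappa_m(\omega)$ is the indicator of $\omega_0\le m\le\omega_1$, so the rule is nested. For $n\ge2$,

$$M_\beta v=\|v\|\,(\beta^n+\beta^{n+1},\ \beta^{n+1}),$$

so the critical discount factor solves $\beta^n+\beta^{n+1}=1$. For $n=1$, the vector $(1,\beta^2)$ is fixed by $M_\beta$ when $\beta^2+\beta^3=1$, so $\beta^*\approx0.755$. □

It is stated in [YB12, Section 5.2] that the algorithm converges monotonically if $T_{\mu_0}J_0\le J_0$. This is true for nested rules: (3.2) and (3.3) preserve $b_k\le0$, and then $J^*\le J_{k+1}\le TJ_k\le J_k$. It fails for general weights.

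**Example 4.2.** State 1 leads to state 2 at no cost and uses one step. State 2 uses $\tau=\infty$, and can either move to state 1 at no cost or stay at cost $1$. Suppose $\beta+\beta^2>1$, and let $K=1/(1-\beta)$.

The vector $J_0=(K,K)$ satisfies $TJ_0=\beta J_0\le J_0$. The greedy policy moves, giving $J_1=(\beta K,0)$. Since $1<\beta^2K$, the next policy stays, giving $J_2=(0,K)$. Then $J_3=J_1$, although $J^*=0$. □

### 4.2 Rules with State-Dependent λ Parameters

Consider rules that continue past a transition from label $a$ to label $b$ with probability $\lambda_{ab}$, as in [Whi17, YMS18]:

$$h(a_0\dots a_m)=\lambda_{a_0a_1}\cdots\lambda_{a_{m-1}a_m}.$$

Like TD(λ), they can be implemented with a single eligibility trace.

**Corollary 4.2.** *Let all $\lambda_{ab}\in[0,1)$. This rule is convergent at every $\beta$ if and only if $\lambda_{ab}$ does not depend on $b$.*

*Proof.* The rule is summable and nested. The left side $\Phi$ of (2.3) satisfies

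$$\Phi(\omega)=1/H_{\omega_0}+\lambda_{\omega_0\omega_1}\Phi(\sigma\omega),$$

so balance forces $\lambda_{ab}=1-1/H_a$. Conversely, if $\lambda_{ab}=\lambda_a$, then $1/H_a=1-\lambda_a$ and the sum in (2.3) telescopes to $1$. □

With $\Lambda=\mathrm{diag}(\lambda_{\ell(i)})$, the convergent algorithm is

$$J_{k+1}=J_k+(I-\beta\Lambda P_{\mu_k})^{-1}(TJ_k-J_k).\tag{4.2}$$

It realizes any prescribed mean lookaheads $H_a\ge1$. They can also be realized with bounded rollouts, by the rule

$$h(a_0\dots a_m)=\min\Big\{1,\ H_{a_m}\Big(1-\sum_{t<m}1/H_{a_t}\Big)^+\Big\}.$$

This rule spends a unit budget, randomizing at the last step, so it is balanced. It is nested because deleting $a_0$ leaves more of the budget.

The customary variable-λ return [SB98] reads λ at the state being entered. This replaces $\Lambda P_{\mu_k}$ in (4.2) by $P_{\mu_k}\Lambda$, and gives

$$\kappa_m(\omega)=(1-\lambda_{\omega_1})\lambda_{\omega_2}\cdots\lambda_{\omega_m}\ge0.$$

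Let $\underline\lambda,\bar\lambda\in[0,1]$ be the extreme values of λ. Then $M_\beta e=\frac{\beta(1-\underline\lambda)}{1-\beta\bar\lambda}\,e$, so the exact critical discount factor is

$$\beta^*=\frac1{1+\bar\lambda-\underline\lambda}.\tag{4.3}$$

The mapping (2.4) of [YB12] reads λ at the starting state: $h(a_0\dots a_m)=\lambda_{a_0}^m$. It is not nested unless λ is constant. For nearby values of λ we can still locate its transition; the proof is in Appendix B.

**Proposition 4.1.** *Fix $\lambda\in(0,1)$, and let the starting-state rule use the two values $\lambda$ and $\lambda+\Delta$. There is a constant $K$ such that, for all sufficiently small $\Delta>0$, the rule*

$$\text{cycles if }\ 1-\beta\le\frac{\lambda\Delta}{1-\lambda}-K\Delta^2,\qquad\text{and is convergent if }\ 1-\beta\ge\frac{\lambda\Delta}{1-\lambda}+K\Delta^2.$$

### 4.3 Q-Factors

In the Q-factor version of (2.2), labels are attached to state-action pairs and $\mu_k(i)$ minimizes $Q_k(i,\cdot)$. A rollout starts with a given pair and then follows $\mu_k$.

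**Proposition 4.2.** *Propositions 2.1 and 2.2 hold for the Q-factor version, with the same $\beta^*$.*

*Proof.* The Q-factor version is an instance of (2.2) for the MDP whose states are the pairs and whose actions are the policies used to select the next pair. The convergence statements follow.

For cycling, take the deterministic MDP of Section 3.2, with successor function $f(i,u)$. Give the pair $(i,u)$ the label of $f(i,u)$, and associate with $J$ the vector

$$Q(i,u)=g(i,u)+\beta J(f(i,u)).$$

The vectors $J$ and $Q$ have the same greedy policies. The Bellman residual of $Q$ at $(i,u)$ is $\beta(TJ-J)(f(i,u))$. By (2.1), the iteration preserves this association, so the cycle carries over. It is locally attracting for the same reason as before. □

With greedy target policies, the expected updates of Retrace, Tree Backup and Watkins's Q(λ) coincide (see [MSHB16] for the definitions). They continue past a greedy pair $(i,u)$ with probability $\lambda q(u\mid i)$, where $q$ is a fixed behavior policy. By (4.3), they converge from every initial vector if

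$$\beta\big(1+\lambda(\max q-\min q)\big)<1.$$

**Example 4.3.** There are two states, each with the actions *stay* and *switch*. The behavior policy stays with probability $q>1/2$. Let

$$F=1/(1-\beta\lambda q),\qquad G=\beta\lambda(1-q)F,\qquad R=\beta F-G.$$

Staying costs $1$ and switching costs $-G$. Let the Q-factors of (stay, switch) be $(1,R)$ at one state and $(1+\beta F,-G)$ at the other.

If $\beta(1+\lambda(2q-1))>1$, then $R>1$. The greedy policy stays at the first state and switches at the second, and both greedy pairs have residual $\beta$. By (2.1), the iteration exchanges the Q-factors of the two states, so it never converges. Thus the control theorem of [DWAM23, Section 5.2] does not hold for arbitrary initial vectors. □

## 5 Applications in Approximate Policy Iteration

We return to (3.1). It covers projected and simulation-based implementations, such as (5.9) of [YB12], whenever their evaluation errors are at most $\epsilon$. A rule that cycles has no performance bound proportional to $\epsilon$, since it already fails at $\epsilon=0$. We now show that all nested and balanced rules have one.

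Since $J^{\mu_k}-TJ_k=\beta P_{\mu_k}(I-\beta P_{\mu_k})^{-1}b_k$, we have

$$\|J^{\mu_k}-J^*\|\le\frac{\beta}{1-\beta}\max_ib_k(i)+\beta\max_i(J_k-J^*)(i).\tag{5.1}$$

**Proposition 5.1.** *If $h$ is nested and balanced, the iteration (3.1) satisfies*

$$\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|\le(2\bar H-1)\,\frac{2\beta\epsilon}{(1-\beta)^2}.$$

*Proof.* Let $D=(1+\beta)\epsilon/(1-\beta)$. By (3.4) and (3.7),

$$\limsup_k B_k\le D,\qquad\limsup_k E_k\le\frac{(\bar H-1)D+\epsilon}{1-\beta}.$$

Insert these and $b_k\le\bar HB_ke$ in (5.1), and use $D+\epsilon=2\epsilon/(1-\beta)$. □

For the algorithm (4.2), the dependence on $\bar H$ disappears and the worst case can be found exactly. We write $\lambda_i$ for $\lambda_{\ell(i)}$.

**Proposition 5.2.** *Run (4.2) with errors as in (3.1) and with $0\le\underline\lambda\le\lambda_i\le\bar\lambda\le1$. Then*

$$\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|\le\frac{\beta\epsilon}{(1-\beta)^2}\Big(2+\beta(1+\beta)(\bar\lambda-\underline\lambda)\Big).\tag{5.2}$$

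*For every $\beta,\epsilon,\underline\lambda,\bar\lambda$, no smaller bound holds for all finite MDPs, errors and choices of greedy policies.*

*Proof.* Here $d_k=b_k+\beta\Lambda P_{\mu_k}d_k$. Together with (3.2), this gives

$$J_{k+1}=TJ_k+\beta\Lambda P_{\mu_k}d_k+\eta_k,\tag{5.3}$$

$$b_{k+1}\le T_{\mu_k}J_{k+1}-J_{k+1}=\beta(I-\Lambda)P_{\mu_k}d_k+(\beta P_{\mu_k}-I)\eta_k.\tag{5.4}$$

Let $D=(1+\beta)\epsilon/(1-\beta)$, and suppose $d_k\le(D+s)e$ with $s\ge0$. Then

$$b_{k+1}(i)\le\beta(1-\lambda_i)(D+s)+(1-\beta)D\le(1-\beta\lambda_i)(D+\beta s).$$

For every stochastic matrix $P$, the matrix $(I-\beta\Lambda P)^{-1}$ is nonnegative and maps $(I-\beta\Lambda)e$ to $e$. Hence $d_{k+1}\le(D+\beta s)e$, regardless of the change of policy.

It follows that $\limsup_k\max_i d_k(i)\le D$. Then (5.3) and (5.4) give

$$\limsup_k\max_ib_k(i)\le(1-\beta\underline\lambda)D,\qquad\limsup_k\max_i(J_k-J^*)(i)\le\frac{\beta\bar\lambda D+\epsilon}{1-\beta}.\tag{5.5}$$

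Substitution in (5.1) yields (5.2). Sharpness is proved in Appendix C. □

## 6 Discussion

State-dependent lookahead is compatible with the guarantees of optimistic policy iteration, but only in a specific form. If the mean lookahead is to vary across states, the length of a rollout must respond to the states that it passes through, in the way prescribed by (2.3). Fixing its distribution at the starting state cannot achieve this.

Some questions remain open. We have not decided convergence at $\beta=\beta^*$ itself. For rules that are not nested, Props. 2.2 and 3.1 only bracket the critical discount factor, and without summability we have not shown that nestedness is necessary. Finally, our cycles use full updates, so the corresponding classification for small stepsizes requires a separate analysis.

## Appendices

### A Proof of Lemma 2.1

Suppose $M_\beta w\le rw$ with $w>0$, and $M_\beta v\ge r'v$ with $v\ge0$, $v\ne0$. Scale $v$ so that $v\le w$, with equality at some label. Monotonicity at that label gives $r'\le r$. Hence $\rho(\beta)\le r$.

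For $\delta>0$, apply Brouwer's theorem on the unit simplex to

$$w\mapsto\frac{M_\beta w+\delta e}{\|M_\beta w+\delta e\|_1}.$$

This gives $w_\delta>0$ with $M_\beta w_\delta+\delta e=r_\delta w_\delta$, so $r_\delta\ge\rho(\beta)$. As $\delta\downarrow0$ the pairs $(w_\delta,r_\delta)$ stay bounded. Any limit point $(v,r)$ satisfies $M_\beta v=rv$, so $r\le\rho(\beta)$ and therefore $r=\rho(\beta)$. This proves (a) and (b).

Part (c) follows from $\kappa_m^+\le1$ and from $M_{\beta'}v\ge(\beta'/\beta)M_\beta v$ for $\beta'\ge\beta$. □

### B Proof of Proposition 4.1

Use the labels $1,2$, with $\lambda_1=\lambda$ and $\lambda_2=\lambda+\Delta$. Put $H=1/(1-\lambda)$, $s=H^2\Delta$ and $\delta=1-\beta$. Implied constants depend only on $\lambda$.

We have $\kappa_m(\omega)=\lambda_{\omega_1}^{m-1}-\lambda_{\omega_0}^m$. This is negative only if $(\lambda_2/\lambda_1)^{m-1}>1/\lambda_2$, which forces $m\ge c/\Delta$ for a constant $c>0$. Hence, uniformly in $\beta$,

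$$\nu\le\sum_{m\ge c/\Delta}\lambda_2^m=O(\Delta^4).$$

Let $w=(1,1-s)$ and $\delta\le H\Delta$. Given $\omega_0=a$ and $\omega_1=b$, the sum defining $M_\beta w$ is largest when all later labels are $1$. Up to an error of at most $\nu$, it then equals

$$\frac{\beta}{1-\beta\lambda_b}-\frac{\beta\lambda_a}{1-\beta\lambda_a}-\beta(1-\lambda_a)s\,\mathbf 1\{b=2\},$$

which expands as

$$1-H\delta+H^2(\lambda_b-\lambda_a)-(1-\lambda)s\,\mathbf 1\{b=2\}+O(\Delta^2).$$

For both values of $a$, the first-order terms are maximized by $b=2$. Therefore

$$(M_\beta w)(a)=\big(1-H\delta+\lambda s+O(\Delta^2)\big)\,w(a),\qquad a=1,2.$$

For $K$ large enough and all small $\Delta$, it follows that

- $M_\beta w\ge(1+\Delta^2)w$ at $\delta=\lambda H\Delta-K\Delta^2$;
- $M_\beta w\le(1-\Delta^2)w$ at $\delta=\lambda H\Delta+K\Delta^2$.

Since $M_\beta$ is monotone in $\beta$, these extend to all smaller and all larger $\delta$, respectively. In the first case $\rho(\beta)>1$, and Section 3.2 gives a cycle. In the second, apply Prop. 3.1 to $2w\ge e$. There $C=O(1)$ and $(1-r)(1-\beta)\ge\lambda H\Delta^3$, while $\nu=O(\Delta^4)$. □

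### C Sharpness of the Bound (5.2)

We adapt the chain examples of [BT96, Section 6.2] and [LS13]. Let $\epsilon>0$. The states are $0,\dots,N$, with $\lambda_i=\bar\lambda$ for $i<N$ and $\lambda_N=\underline\lambda$. Set $D_0=A_0=0$, and for $1\le k\le N$ define

$$R_k=\beta(1-\lambda_k)D_{k-1}+(1+\beta)\epsilon,\qquad D_k=\frac{R_k}{1-\beta\lambda_k},\qquad A_k=\beta A_{k-1}+\beta\bar\lambda D_{k-1}+\epsilon.$$

The sequences $D_0,\dots,D_{N-1}$ and $A_0,\dots,A_N$ are nondecreasing.

State $0$ is cost-free and absorbing. State $i\ge1$ can move to $i-1$ at no cost, or stay at cost $g_i=\beta(R_i+(1-\beta)A_i)$. Thus $J^*=0$. Start at $J_0=0$. For $k<N$, let $\eta_k$ equal $\epsilon$ at state $k$, $-\epsilon$ at state $k+1$, and $0$ elsewhere.

We claim that greedy policies can be chosen so that for $1\le k\le i\le N$,

$$J_k(i-1)\le A_k,\qquad\beta J_k(i-1)-J_k(i)\le\beta(1-\lambda_i)D_{k-1}+(1+\beta)\epsilon,\tag{C.1}$$

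with equality in both when $i=k$. This holds for $k=1$, since $J_1=\eta_0$.

Assume it holds for $k$. By monotonicity of the two sequences,

$$J_k(i-1)-J_k(i)\le R_i+(1-\beta)A_i=g_i/\beta\qquad(i\ge k),$$

with equality at $i=k$. We may therefore let $\mu_k$ stay at state $k$ and move at all states $i>k$.

If $k<N$, the set $\{k,\dots,N-1\}$ is closed under $\mu_k$. On it $b_k\le R_k$, hence $d_k\le D_k$, with equalities at state $k$. Equation (5.3) now gives the first part of (C.1) for $k+1$. The equality in (5.4) gives the second part. This proves the claim.

The policy $\mu_N$ stays at state $N$, so its loss is at least

$$\frac{g_N}{1-\beta}=\frac{\beta}{1-\beta}R_N+\beta A_N.$$

As $N\to\infty$ we have $D_{N-1}\to D$, so $R_N$ and $A_N$ tend to the two bounds in (5.5). The loss therefore tends to the right side of (5.2).

It remains to make this loss recur. After iteration $N$, use zero errors. The iterates then converge to $J^*$, by (5.5) with $\epsilon=0$ and the inequality $\|(J_{k+1}-J^*)^-\|\le\beta\|(J_k-J^*)^-\|$. The latter holds because $T^{(h)}_\mu$ is a monotone contraction with $T^{(h)}_\mu J^*\ge J^*$. Once the exact update is within $\epsilon$ of $J^*$, one error returns the iterate exactly to $J^*$, and the construction starts again. □
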